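# ON RANDOM FACES OF THE QUADRATIC BOOLEAN PROBLEM POLYTOPE

Claude

*Autonomous unpublished manuscript*

We find the threshold at which independent, uniformly random vertices of the quadratic boolean problem polytope in $n$ variables (the cut polytope) cease to form a face. With probability tending to 1, up to $n-c_0$ such vertices form a simplex face, where $c_0$ is an absolute constant, while for every fixed $\delta>0$ a sample of $(1+\delta)n$ vertices lies on no common facet. The method also gives the volume of the polytope up to a factor $e^{o(n^2)}$.

## I. Introduction

Let $M_n$ consist of the $n\times n$ matrices $Y$ with $y_{ii}=x_i$ and $y_{ij}=x_ix_j$ for $i\ne j$, where $x\in\{-1,1\}^n$. Following Isachenko [9], we call the convex hull $\mathrm{CH}(M_n)$ the *QBP-polytope*. Its dimension is $n(n+1)/2$, and the quadratic boolean problem

$$\sum_{i<j}a_{ij}x_ix_j+\sum_i p_ix_i\to\max,\qquad x\in\{-1,1\}^n,\tag{1}$$

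amounts to maximizing a linear function over it. Thus the faces of the polytope correspond to the possible sets of optimal solutions of (1).

We shall work with the homogeneous form

$$C_n=\operatorname{conv}\{xx^T\mid x\in\{-1,1\}^n\},$$

which is the cut polytope of the complete graph in $\pm1$ coordinates. Appending a coordinate $x_{n+1}=1$ identifies $\mathrm{CH}(M_n)$ with $C_{n+1}$. The polytope $C_n$ lies in the *elliptope* $E_n$ of positive semidefinite matrices with unit diagonal. Interiors are always taken in the affine hull.

One of the basic properties recorded in [9] is that $\mathrm{CH}(M_n)$ has diameter 1, so any two vertices form a face. The same holds for any three [19]. For typical vertices much more is true. Deza, Laurent and Poljak [6] obtained simplex faces from up to $\log_2 n$ vertices in general position. Tropp [17] studied random faces common to $C_n$ and $E_n$, and Luh [14] showed that about $\sqrt{2n}$ random vertices form such a face, which is the largest number possible for a simplex face of $E_n$.

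We show that for the polytope itself the threshold is $n$. The lower half (Theorem 2.1) follows at once from a known result on random sign vectors. The main result is the upper half (Theorem 4.1): for fixed $\delta>0$, with high probability no nonconstant problem (1) has $(1+\delta)n$ independent uniform points among its optimal solutions. This statement concerns all facets, although no description of them is available. We know of no earlier upper bound of order $n$.

Avis, Devroye and Deza [4] proved that $(\operatorname{vol}C_n/\operatorname{vol}E_n)^{1/\binom n2}$ lies between $2/\pi$ and 1. As a by-product we show that it tends to 1 (Theorem 5.1).

Here "with high probability" (w.h.p.) means with probability tending to 1 as $n\to\infty$. We use the following two results. The first extends a theorem of Odlyzko [16].

PROPOSITION 1.1 (Kahn, Komlós and Szemerédi [11]). *There is a constant $c_0$ such that, for $m\le n-c_0$, independent uniform vectors $x^1,\dots,x^m\in\{-1,1\}^n$ are w.h.p. linearly independent, and their span contains no sign vectors other than $\pm x^1,\dots,\pm x^m$.*

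PROPOSITION 1.2 ([13], [2]). *For each $\delta>0$ there is $b>0$ such that an $m\times n$ matrix $X$ of independent uniform signs, with $m=\lceil(1+\delta)n\rceil$, satisfies w.h.p.*
$$\|Xv\|_1\ge bm\|v\|_2\quad\text{for all }v\in\mathbf R^n.$$

We also use three standard estimates [12, 18].

- An $m\times N$ matrix of independent signs or standard Gaussians, $N\le m$, has operator norm $O(\sqrt m)$ w.h.p.
- A uniform unit vector $\zeta$ in a $k$-dimensional subspace satisfies $\mathbb P(|\langle\zeta,v\rangle|\ge s)\le2e^{-ks^2/2}$ for every unit vector $v$.
- A 1-Lipschitz function on the unit sphere of $\mathbf R^m$ deviates from its mean by more than $s$ with probability at most $2e^{-c_1ms^2}$, where $c_1>0$ is absolute (Lévy's inequality).

The Euclidean norm of a vector, matrix or tensor is written $|\cdot|$. The symbols $o_P$ and $O_P$ refer to convergence and boundedness in probability. For random matrices, $M\approx M'$ means $|M-M'|=o_P(\sqrt m)$, and $M\doteq M'$ means the same for their off-diagonal parts.

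Section II shows that an inequality tight at $(1+\delta)n$ random vertices is insensitive to errors of norm $o(\sqrt n)$. Section III constructs points of $C_n$ with that accuracy. Section IV applies the construction twice to violate every such inequality, and Section V treats the volume.

Several ideas are borrowed. The single-flip condition in Section II is the stability condition of associative memories [8]. Section III is a weighted second moment argument, in the spirit of [1], for a model resembling the symmetric perceptron [3]. Estimating a covariance matrix through two independent samples is familiar from spin glasses [7].

## II. Inequalities tight at random vertices

Let $X$ be an $m\times n$ matrix of independent uniform signs, with rows $x^1,\dots,x^m$ and columns $\xi_1,\dots,\xi_n$. Its rows give $m$ independent uniform vertices of $C_n$. Their average is
$$S=X^TX/m,\qquad S_{ij}=\langle\xi_i,\xi_j\rangle/m.$$

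THEOREM 2.1. *If $1\le m\le n-c_0$, then w.h.p. $m$ independent uniform vertices of $\mathrm{CH}(M_n)$ are the vertex set of a face which is an $(m-1)$-dimensional simplex.*

*Proof.* Work in $C_{n+1}$, and let $Q$ be the orthogonal projection onto the orthogonal complement of the span of the $m$ sign vectors. The inequality $\langle Q,Z\rangle\ge0$ is valid, and it is tight at $xx^T$ exactly when $x$ lies in that span. By Proposition 1.1, w.h.p. its face has only the chosen vertices. They are affinely independent because the sign vectors are linearly independent. ∎

Every facet of $C_n$ is the set where $\langle A,Z\rangle$ is maximal, for some nonzero symmetric $A$ with zero diagonal.

PROPOSITION 2.1. *Fix $\delta>0$ and let $m=\lceil(1+\delta)n\rceil$. There is $\gamma=\gamma(\delta)>0$ such that w.h.p. the following holds. If $A$ is symmetric with zero diagonal and every row of $X$ maximizes $x^TAx$ on $\{-1,1\}^n$, then*
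$$\langle A,S\rangle\ge\gamma\sqrt n\,|A|.$$

*Proof.* Take $b$ from Proposition 1.2. Given $\xi_i$, the variables $S_{ij}$, $j\ne i$, are independent and satisfy $\mathbb E\exp(mS_{ij}^2/4)\le\sqrt2$. Hence for every index set $T$,
$$\mathbb P\Big(\sum_{j\in T\setminus\{i\}}S_{ij}^2>s\Big)\le2^{|T|/2}e^{-ms/4}.$$
There are at most $(e/\theta)^{\theta n}$ sets of size at most $\theta n$. So for a small enough $\theta=\theta(b)>0$, w.h.p.
$$\sum_{j\ne i}S_{ij}^2\le4,\qquad\sum_{j\in T\setminus\{i\}}S_{ij}^2\le b^2/4\tag{2}$$
for all $i$ and all $T$ with $|T|\le\theta n$. Assume (2) and the conclusion of Proposition 1.2.

Let $A\neq0$ be as in the statement, with rows $A_i$, and put $r_i=|A_i|$ and $r=\sum_ir_i$. Changing the sign of $x_i$ changes $x^TAx$ by $-4x_i\langle A_i,x\rangle$. Therefore $x^l_i\langle A_i,x^l\rangle=|\langle A_i,x^l\rangle|$ for all $i$ and $l$. Averaging over $l$ gives
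$$\sum_jA_{ij}S_{ij}=\frac1m\|XA_i\|_1\ge br_i.\tag{3}$$
In particular $\langle A,S\rangle\ge br$.

The set $T=\{j\mid r_j>r/(\theta n)\}$ has at most $\theta n$ elements. Splitting the sum in (3) according to $T$ and using (2), we obtain
$$br_i\le\frac b2r_i+2\Big(\sum_{j\notin T}A_{ij}^2\Big)^{1/2}.$$
Since $A$ is symmetric, it follows that
$$\frac{b^2}{16}|A|^2\le\sum_i\sum_{j\notin T}A_{ij}^2=\sum_{j\notin T}r_j^2\le\frac{r^2}{\theta n}.$$
We may take $\gamma=b^2\sqrt\theta/4$. ∎

## III. Points of the QBP-polytope obtained by reweighting

The second moment matrix of any random sign vector belongs to $C_n$. We shall use the signs of $\langle\xi_i,y\rangle$, where $y$ is a random unit vector whose law is reweighted so that all these numbers are close to $\pm1$.

In this section $m\to\infty$, and $\xi\in\mathbf R^m$ has independent entries which are either all uniform signs or all standard Gaussians. The Gaussian case is needed only in Section V. We write $g,g'$ for jointly Gaussian standard variables with correlation $q$.

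A *profile* is an even, nonnegative $C^\infty$ function $\psi$, supported in $\{t\mid 1/2\le|t|\le1.04\}$, such that
$$\mathbb E\psi(g)=\mathbb Eg^2\psi(g)=1.$$
Put
$$a=\mathbb E|g|\psi(g),\qquad B=\mathbb E\psi(g)^2,\qquad\Gamma(q)=\mathbb E\psi(g)\psi(g').$$
The product of $\psi$ and the Gaussian density can be any smooth even probability density with variance 1 and support in the above set. Hence $a\le1$, and there are profiles with $a$ arbitrarily close to 1.

PROPOSITION 3.1. *Every profile satisfies $1\le\Gamma(q)\le1+Bq^4$ for $|q|\le 1$, and*
$$\Gamma(q)\le(1-q^2)^{-1/2}\quad\text{for }|q|<1.\tag{4}$$

*Proof.* If $h_k$ are the coefficients of $\psi$ in the orthonormal Hermite basis, then $\Gamma(q)=\sum h_k^2q^k$ and $\sum h_k^2=B$. Here $h_0=1$, $h_2=0$ and $h_k=0$ for odd $k$. This gives the first assertion.

For (4), assume $q\ge0$. Let $z,z'$ be independent, each with density $\psi$ with respect to the Gaussian measure. The formula for the bivariate Gaussian density gives
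$$\sqrt{1-q^2}\,\Gamma(q)=\mathbb E\exp\frac{2qzz'-q^2(z^2+z'^2)}{2(1-q^2)}.$$
Put $w=|zz'|\le1.1$. Average over the sign of $z$ and use $z^2+z'^2\ge2w$. It remains to show that
$$\cosh\Big(\frac{wq}{1-q^2}\Big)\exp\Big(-\frac{wq^2}{1-q^2}\Big)=\frac{e^{wq/(1+q)}+e^{-wq/(1-q)}}2$$
is at most 1. For $q\le3/5$ this follows from $\cosh s\le e^{s^2/2}$ and $w\le2(1-q^2)$. For $q>3/5$ the right side is at most $(e^{w/2}+e^{-3w/2})/2$. This convex function of $w$ equals 1 at $w=0$ and is less than $0.97$ at $w=1.1$. ∎

Inequality (4) does not deteriorate as $a\to1$. It rests on the numerical fact $\sqrt e<2$, and it is what brings the threshold down to $n$.

Put $\sigma=m^{-2/5}$ and
$$D=\{y\in\mathbf R^m\mid |y|=1,\ \|y\|_\infty\le\sigma\}.$$
For $y,y'\in D$ let $q=\langle y,y'\rangle$ and
$$p(y)=\mathbb E\psi(\langle\xi,y\rangle),\qquad\kappa(y,y')=\frac{\mathbb E\psi(\langle\xi,y\rangle)\psi(\langle\xi,y'\rangle)}{p(y)p(y')}.$$

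PROPOSITION 3.2. *Fix a profile $\psi$ and a smooth odd function $\varphi$ of compact support. There is a constant $\beta$ such that, uniformly for $y,y'\in D$,*
$$p(y)=1+\beta\|y\|_4^4+O(\sigma^4),\tag{5}$$
$$\kappa(y,y')=\Gamma(q)+O(|q|\sigma^2+\sigma^4),\tag{6}$$
$$\mathbb E\varphi(\langle\xi,y\rangle)\varphi(\langle\xi,y'\rangle)=(\mathbb Eg\varphi(g))^2q+O(|q|^3+\sigma^2).\tag{7}$$

*Proof.* Let $w_l=(y_l,y'_l)\in\mathbf R^2$, so that $\sum|w_l|^4=O(\sigma^2)$ and $\sum|w_l|^6=O(\sigma^4)$. Put $\chi=-1/12$ for signs and $\chi=0$ for Gaussians. We claim that every fixed smooth $\Phi$ with bounded derivatives of all orders satisfies
$$\mathbb E\Phi(\langle\xi,y\rangle,\langle\xi,y'\rangle)=\mathbb E\Phi(g,g')+\chi\sum_l\mathbb E\,\partial_{w_l}^4\Phi(g,g')+O(\sigma^4).\tag{8}$$

Following Lindeberg, replace the entries of $\xi$ by Gaussians one at a time. By Taylor's formula the $l$th replacement contributes $\chi\mathbb E\,\partial_{w_l}^4\Phi(U_l)+O(|w_l|^6)$, where $U_l$ is the sum of the other $m-1$ terms at that moment. Apply the same replacement to the fourth derivatives of $\Phi$, and then add the missing $l$th Gaussian term. Each of these two operations changes the expectation of a fourth partial derivative by $O(\sigma^2)$. Thus
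$$\mathbb E\,\partial_{w_l}^4\Phi(U_l)=\mathbb E\,\partial_{w_l}^4\Phi(g,g')+O(|w_l|^4\sigma^2),$$
and (8) follows.

The choice $\Phi(s,t)=\psi(s)$ gives (5) with $\beta=\chi\mathbb E\psi^{(4)}(g)$. Next take $\Phi(s,t)=\psi(s)\psi(t)$. By the Hermite expansion,
$$\mathbb E\psi^{(j)}(g)\psi^{(4-j)}(g')=\mathbb E\psi^{(j)}(g)\,\mathbb E\psi^{(4-j)}(g)+O(|q|).$$
Integration by parts gives $\mathbb E\psi^{(j)}(g)=0$ for $j=1,2,3$. So the numerator of $\kappa$ equals
$$\Gamma(q)+\beta(\|y\|_4^4+\|y'\|_4^4)+O(|q|\sigma^2+\sigma^4).$$
Dividing by $p(y)p(y')$ and using (5), $\|y\|_4^4\le\sigma^2$ and $\Gamma(q)=1+O(|q|)$, we get (6). Finally, (7) follows from (8) and the Hermite expansion of $\varphi$. ∎

In a double integral with respect to a product measure, a prime denotes the value at the second point. A bounded vector-valued function $F$ is called *$K$-tame* for a probability measure $\nu$ if
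$$\iint\exp\big(|\langle F,F'\rangle|/\sqrt m\big)\,d\nu\,d\nu\le K.$$
If $F_1,F_2$ are $K$-tame and $s$ is a scalar function, the Cauchy–Schwarz inequality gives
$$\Big|\int(s-1)F_1F_2^Td\nu\Big|^2=\iint(s-1)(s'-1)\langle F_1,F_1'\rangle\langle F_2,F_2'\rangle\,d\nu\,d\nu\le O_K(m)\int(s-1)^2d\nu.\tag{9}$$

Now let $y$ be a measurable map from a probability space $(\Omega,\nu)$ to $D$, and let $N\le m$. Assume that for some constants $c,K>0$,
$$\iint\Gamma(q)^Ne^{2cmq^2}\,d\nu\,d\nu\le K.\tag{10}$$
After enlarging $K$, this implies that $\hat y=\sqrt m\,y$ is $K$-tame. Take independent copies $\xi_1,\dots,\xi_N$ of $\xi$, and let $H$ be the matrix with columns $\xi_i/\sqrt m$. Define on $\Omega$
$$W=\prod_{i=1}^N\frac{\psi(\langle\xi_i,y\rangle)}{p(y)},\qquad d\mu=\frac{W\,d\nu}{\int W\,d\nu},\qquad x_i=\operatorname{sign}\langle\xi_i,y\rangle,$$
with $\operatorname{sign}0=1$. Probabilities and expectations below refer to the $\xi_i$.

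PROPOSITION 3.3. *Under assumption (10), $\int W\,d\nu=1+o_P(1)$, so $\mu$ is defined w.h.p. If $F,F_1,\dots,F_k$, $k\le4$, are $K$-tame for $\nu$ and do not depend on the $\xi_i$, then*

(a) $\big|\int F_1\otimes\dots\otimes F_k\,d(\mu-\nu)\big|=o_P(m^{k/4})$;

(b) $\int xF^Td\mu\approx aH^T\int\hat yF^Td\nu$;

(c) $\int xx^Td\mu\doteq a^2H^T\big(\int\hat y\hat y^Td\nu\big)H$;

(d) $\iint e^{cmq^2}d\mu\,d\mu=O_P(1)$, *and $x$ and $\hat y$ are $O_P(1)$-tame for $\mu$.*

*All estimates are uniform once $\psi$, $c$ and $K$ are fixed.*

*Proof.* Put $t=\sqrt m\,|q|$. By (6) and Proposition 3.1,
$$\kappa^N=\Gamma(q)^N\exp\big(O(m^{-3/10}(1+t))\big),\qquad1\le\Gamma(q)^N\le e^{Bt^4/m}\le e^{Bt^2}.$$
By (10), $t$ has bounded moments of every order under $\nu\otimes\nu$. Therefore $\kappa^N\to1$ in measure. The same relations show that
$$\iint\kappa^Ne^{ct^2}d\nu\,d\nu=O(1)\tag{11}$$
and that $\kappa^N$ is bounded in $L^{1+c/B}$. Hence $\kappa^N\to1$ in $L^{1+c/(2B)}$. By Hölder's inequality,
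$$\iint|\kappa^N-1|\,|V|\,d\nu\,d\nu=o(1),\qquad\iint\kappa^N|V|\,d\nu\,d\nu=O(1)\tag{12}$$
whenever each moment of $V$ is bounded independently of $m$.

We have $\mathbb EW=1$ and $\mathbb EWW'=\kappa^N$. Thus by (12),
$$\mathbb E\Big|\int(W-1)F_1\otimes\dots\otimes F_k\,d\nu\Big|^2=\iint(\kappa^N-1)\prod_{j=1}^k\langle F_j,F_j'\rangle\,d\nu\,d\nu=o(m^{k/2}).$$
The case $k=0$ gives $\int W\,d\nu=1+o_P(1)$. Since tameness also gives $|\int F_1\otimes\dots\otimes F_k\,d\nu|=O(m^{k/4})$, assertion (a) follows.

Write $x=aH^T\hat y+\eta$, so that $\eta_i=\operatorname{sign}\langle\xi_i,y\rangle-a\langle\xi_i,y\rangle$. Fix two points of $\Omega$ and tilt the law of $\xi_1,\dots,\xi_N$ by the density $WW'/\kappa^N$. The $\xi_i$ remain independent and identically distributed. Let $\ell$ be the tilted mean of $\eta_i\eta_i'$.

The function $\varphi(s)=\psi(s)(\operatorname{sign}s-as)$ is smooth and odd, and $\mathbb Eg\varphi(g)=a-a=0$. The numerator of $\kappa$ is at least $1/2$ for large $m$. So (7) gives
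$$\ell=O(|q|^3+\sigma^2)=O\big(m^{-4/5}(1+t^3)\big).$$
Consequently, by (12),
$$\mathbb E\Big|\int W\eta F^Td\nu\Big|^2=N\iint\kappa^N\ell\,\langle F,F'\rangle\,d\nu\,d\nu=O(m^{7/10}),$$
$$\sum_{i\ne j}\mathbb E\Big(\int W\eta_i\eta_j\,d\nu\Big)^2=N(N-1)\iint\kappa^N\ell^2\,d\nu\,d\nu=O(m^{2/5}).$$
Thus $\int\eta F^Td\mu\approx0$, in particular for $F=\hat y$, and $\int\eta\eta^Td\mu\doteq0$. The operator norm of $H$ is $O_P(1)$. Substituting $x=aH^T\hat y+\eta$ and using (a) with $k=2$, we obtain (b) and (c).

The first bound in (d) follows from (11) and Markov's inequality, and it implies the tameness of $\hat y$. Under the tilted law the products $x_ix_i'$ are independent signs. Their mean is $O(|q|+\sigma^2)$, by (7) with $\varphi=\psi\cdot\operatorname{sign}$. By Hoeffding's lemma the tilted mean of $\exp(|\langle x,x'\rangle|/\sqrt m)$ is at most $e^{O(1+t)}=O(e^{ct^2})$. Another application of (11) and Markov's inequality completes the proof. ∎

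Let $\lambda$ be the uniform probability measure on the unit sphere of $\mathbf R^m$.

PROPOSITION 3.4. *Fix a profile $\psi$ and $0<\delta\le1/2$. Let $N\le m/(1+\delta)$ and $c=\delta/20$. Let $\nu=f\lambda$ be the probability measure on $D$ with $f$ proportional to $1_D\,p^N$, and let $y$ be the identity map. Then $f\to1$ in $L^k(\lambda)$ for every finite $k$, and (10) holds with $K$ independent of $m$. The resulting measure $\mu$ satisfies*
$$\int\hat y\hat y^Td\mu\approx\mathrm{Id},\qquad\int x\hat y^Td\mu\approx aH^T,\qquad\int xx^Td\mu\doteq a^2H^TH.\tag{13}$$

*Proof.* The function $h(y)=m\sum_l\min(y_l^4,\sigma^4)$ has Lipschitz constant at most $4m\sigma^2=4m^{1/5}$ on the unit ball. By Lévy's inequality, $\exp(s(h-\int h\,d\lambda))\to1$ in every $L^k(\lambda)$, uniformly for bounded $s$. By (5), $p^N=\exp(\beta Nh/m+o(1))$ uniformly on $D$. Also $\lambda(D)\to1$. This proves the assertion about $f$.

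Under $\lambda\otimes\lambda$ the density of $q$ is at most $\sqrt m\,(1-q^2)^{(m-3)/2}$. Put $r=1+\delta/2$. Then $m-rN\ge\delta m/3$ and $2rc\le\delta/8$. By (4), for large $m$,
$$\iint\big(\Gamma(q)^Ne^{2cmq^2}\big)^rd\lambda\,d\lambda\le\sqrt m\int_{-1}^1\exp\Big(-\Big(\frac{\delta m}6-\frac32-\frac{\delta m}8\Big)q^2\Big)dq=O(1).$$
Hölder's inequality now gives (10) for $\nu$.

Finally, $\hat y$ is $O(1)$-tame for $\lambda$ and $\int\hat y\hat y^Td\lambda=\mathrm{Id}$. By (9) with $s=f$, we have $\int\hat y\hat y^Td\nu\approx\mathrm{Id}$. So (13) follows from Proposition 3.3. ∎

## IV. Random faces of the QBP-polytope

We return to the sign matrix $X$ of Section II, with $0<\delta\le1/2$, $m=\lceil(1+\delta)n\rceil$ and $c=\delta/20$.

Proposition 3.4 gives a point of $C_n$ whose off-diagonal part is close to that of $a^2S$, with $a$ slightly below 1. To violate an inequality tight at $S$ we need a factor above 1. We therefore hold back a small block of columns. The signs belonging to the other columns depend only on the projection of $y$ onto their span. This projection is shorter than $y$, and normalizing it before treating the last block supplies the gain.

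PROPOSITION 4.1. *Fix a profile $\psi_2$ with constants $a_2,B_2$, an integer $L\ge64B_2/c$, and an arbitrary profile $\psi_1$ with constant $a_1$. Put*
$$\rho=\sqrt{\frac{1-1/L}{1+\delta}}.$$
*Let $I\subset\{1,\dots,n\}$ be a fixed set of size $n/L+O(1)$, let $J$ be its complement, and let $P$ be the orthogonal projection onto the span of the $\xi_j$, $j\in J$. Write $H_I,H_J$ for the corresponding column blocks of $X/\sqrt m$. Then there is a random matrix $Z\in C_n$ with blocks*
$$Z_{JJ}\doteq a_1^2S_{JJ},\qquad Z_{IJ}\approx\frac{a_1a_2}\rho S_{IJ},\qquad Z_{II}\doteq\frac{a_2^2}{\rho^2}H_I^TPH_I.\tag{14}$$

*Proof.* Since $B_2\ge1$, we have $L\ge3$ and $\rho\ge2/3$. By Proposition 1.2, w.h.p. $P$ has rank $|J|=(\rho^2+o(1))m$. On any event of probability $o(1)$ where the construction below is undefined, we put $Z=\mathrm{Id}$.

Apply Proposition 3.4 to $\psi_1$ and the columns in $J$. We obtain measures $\nu,\mu$ and a sign vector $x$ indexed by $J$. The factors $p(y)$ cancel, so $\mu$ is the normalized restriction to $D$ of the measure
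$$d\pi=\prod_{j\in J}\psi_1(\langle\xi_j,y\rangle)\,d\lambda.$$
The density of $\pi$ depends only on $u=Py$. We first show that $u/|u|$ is a suitable input for Proposition 3.3.

*The length of $u$.* For every projection of rank $|J|$, the integral $\int(|u|^2-\rho^2)^2d\lambda$ has the same value, which is $o(1)$. Since $f\to1$ in $L^1(\lambda)$, the corresponding integral for $\nu$ is also $o(1)$. Moreover,
$$|u|^2=m^{-1}\langle P,\hat y^{\otimes2}\rangle,\qquad|u|^4=m^{-2}\langle P\otimes P,\hat y^{\otimes4}\rangle,\qquad|P|\le\sqrt m.$$
Proposition 3.3(a) with $k=2,4$ and the Cauchy–Schwarz inequality therefore give
$$\int(|u|^2-\rho^2)^2d\mu=o_P(1).\tag{15}$$

*The coordinates of $u$.* Let $D_0=\{y\in D\mid\|y\|_\infty\le\sigma/10\}$. Then $\lambda(D_0)\to1$, and so $\nu(D_0)\to1$. As $\mathbb EW=1$, it follows that $\mu(D\setminus D_0)=o_P(1)$.

Let $U$ be the set of unit vectors $y$ with $\|u\|_\infty>2\sigma/5$. For $y\in U$ define $\vartheta\in(0,\pi/2)$ by $(1-\cos\vartheta)\|u\|_\infty=2\sigma/5$. Choose a uniform unit vector $\zeta$ in $\ker P\cap(y-u)^\perp$ and put
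$$\tilde y=u+\cos\vartheta\,(y-u)+\sin\vartheta\,|y-u|\,\zeta.$$
This random map keeps $u$ and $|y-u|$ fixed, and its law commutes with the orthogonal transformations of $\ker P$. It therefore preserves the uniform measure on each fibre $\{Py=u\}$ of the sphere. Hence it preserves the restriction of the measure $\pi$ to $U$.

Since $\dim\ker P\ge\delta n$, for large $n$ we have $\|\zeta\|_\infty\le\sigma/10$ with probability at least $1/2$. In that case, for $y\in U\cap D_0$, the identity
$$\tilde y=(1-\cos\vartheta)u+\cos\vartheta\,y+\sin\vartheta\,|y-u|\,\zeta$$
gives $\sigma/5\le\|\tilde y\|_\infty\le3\sigma/5$, so that $\tilde y\in D\setminus D_0$. Thus $\pi(U\cap D_0)\le2\pi(D\setminus D_0)$, and $\mu(U\cap D_0)=o_P(1)$.

Together with (15), this shows that for some deterministic sequence $\tau_m\to0$ the set
$$G=\big\{y\in D_0\ \big|\ \|u\|_\infty\le2\sigma/5,\ \big||u|-\rho\big|\le\tau_m\big\}$$
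has $\mu(G)=1-o_P(1)$. Let $\nu_2$ be $\mu$ conditioned on $G$, and put $v=u/|u|$ and $\hat v=\sqrt m\,v$. For large $n$ we have $|u|\ge1/2$ on $G$, so $v$ maps $G$ into $D$.

*Inner products.* The reflection $y^*=2u-y$ preserves the measure $\pi$. It maps $G$ into $D$, because $\|y^*\|_\infty\le9\sigma/10$ on $G$. So the image of $\mu|_G$ under the reflection is at most $\mu$. For $y,y'\in G$ we have $2\langle u,u'\rangle=\langle y,y'\rangle+\langle y^*,y'\rangle$, whence
$$\langle v,v'\rangle^2\le16\max\big(\langle y,y'\rangle^2,\langle y^*,y'\rangle^2\big).$$
By Proposition 3.3(d),
$$\iint e^{cm\langle v,v'\rangle^2/16}d\nu_2\,d\nu_2\le\frac2{\mu(G)^2}\iint e^{cm\langle y,y'\rangle^2}d\mu\,d\mu=O_P(1).\tag{16}$$

*Second moments.* The vector $x$ is $O_P(1)$-tame for $\nu_2$, since $\nu_2\le2\mu$ w.h.p. For $k=0,1,2$, the function $s=1_G(\rho/|u|)^k/\mu(G)$ satisfies $\int(s-1)^2d\mu=o_P(1)$. Apply (9) for the measure $\mu$ with these functions. Using (13), $\hat v=P\hat y/|u|$ and $PH_J=H_J$, we obtain
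$$\int xx^Td\nu_2\doteq a_1^2S_{JJ},\qquad\int\hat vx^Td\nu_2\approx\frac{a_1}\rho H_J,\qquad\int\hat v\hat v^Td\nu_2\approx\frac1{\rho^2}P.\tag{17}$$

*The second reweighting.* Everything constructed so far depends only on the columns in $J$. Condition on them. For large $n$ we have $|I|\le2m/L$, so the function $\Gamma_2$ of the profile $\psi_2$ satisfies
$$\Gamma_2(q)^{|I|}\le e^{B_2|I|q^2}\le e^{cmq^2/32}.$$
By (16), assumption (10) holds for $\nu_2$, the map $v$, the profile $\psi_2$ and $N=|I|$, with $c/64$ in place of $c$ and with $K=O_P(1)$. The estimates of Proposition 3.3 are uniform for each fixed $K$, so they remain valid in probability for such a random $K$.

Apply that proposition to the columns in $I$. It gives a measure $\mu_2$ and a sign vector $\tilde x$ indexed by $I$. Let $Z\in C_n$ be the second moment matrix of the combined vector $(x,\tilde x)$ under $\mu_2$. Assertions (a), (b), (c), together with (17) and the bound on the operator norm of $H_I$, give the three relations (14). ∎

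THEOREM 4.1. *Fix $\delta>0$ and let $m\ge(1+\delta)n$. Then w.h.p. $m$ independent uniform vertices of $\mathrm{CH}(M_n)$ lie on no common facet. Equivalently, their average is an interior point of $\mathrm{CH}(M_n)$.*

*Proof.* Adding vertices preserves the conclusion. After decreasing $\delta$, it therefore suffices to treat $C_n$ with $\delta\le1/2$ and $m=\lceil(1+\delta)n\rceil$. Take $\gamma$ from Proposition 2.1.

We choose the parameters in the following order. First choose $\psi_2$ with $a_2\sqrt{1+\delta}\ge1+\delta/4$. Next take any integer $L\ge64B_2/c$, and define $\rho$ as in Proposition 4.1. Then $a_2/\rho\ge1+\delta/4$. Finally choose $\psi_1$ with $a_1$ so close to 1 that
$$\Lambda=\frac{(L-2)a_1^2+2a_1a_2/\rho}L\ge1+\frac\delta{4L}.$$
This is possible because the expression is at least $1+\delta/(2L)$ at $a_1=1$.

Divide $\{1,\dots,n\}$ into $L$ blocks whose sizes differ by at most one. Apply Proposition 4.1 to each block $I$, writing $P_I$ for its projection. Let $\bar Z\in C_n$ be the average of the $L$ matrices obtained. By (14),
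$$\bar Z\doteq\Lambda S+R/L,\tag{18}$$
where $R_{ij}=0$ unless $i$ and $j$ are distinct elements of the same block $I$, and in that case
$$R_{ij}=\Big(a_1^2-\frac{2a_1a_2}\rho\Big)S_{ij}+\frac{a_2^2}{\rho^2}\,\frac{\langle\xi_i,P_I\xi_j\rangle}m.$$

The two coefficients have absolute values at most 3 and $9/4$. Each of the two random factors has second moment at most $1/m$, since $\xi_i$, $\xi_j$ and $P_I$ are independent. There are at most $n^2/L$ such ordered pairs. Hence $\mathbb E|R|^2\le28n/L$, and
$$\mathbb P\big(|R|>\delta\gamma\sqrt n/8\big)\le\frac{1792}{L\delta^2\gamma^2}.\tag{19}$$

Suppose that all $m$ vertices lie on a facet, on which $\langle A,\cdot\rangle$ is maximal, where $A\neq0$ is symmetric with zero diagonal. The maximum over $C_n$ then equals $\langle A,S\rangle$. On the other hand, (18) and Proposition 2.1 show that w.h.p.
$$\langle A,\bar Z\rangle-\langle A,S\rangle\ge\frac{|A|}L\Big(\frac{\delta\gamma}4\sqrt n-|R|-o_P(\sqrt n)\Big),$$
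with an error term that does not depend on $A$. Outside the event in (19) and an event of probability $o(1)$, the right side is positive. This contradicts $\bar Z\in C_n$.

So the upper limit of the probability of a common facet is at most $1792/(L\delta^2\gamma^2)$. Since $L$ can be arbitrarily large and $\gamma$ depends only on $\delta$, the theorem follows. ∎

COROLLARY 4.1. *Take $m$ independent uniform points of $\{-1,1\}^n$, and consider the Ising model whose probabilities are proportional to the exponential of the objective in (1), with all coefficients unknown. If $1\le m\le n-c_0$, then w.h.p. the maximum likelihood estimate does not exist. If $m\ge(1+\delta)n$ for a fixed $\delta>0$, then w.h.p. it exists.*

*Proof.* The estimate exists exactly when the sample mean of the sufficient statistics is interior to the convex hull of their possible values [5]. That hull is $\mathrm{CH}(M_n)$. Apply Theorems 2.1 and 4.1. ∎

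These results determine the threshold up to $o(n)$. We do not know whether the transition takes place within a bounded number of vertices.

## V. Volume of the QBP-polytope

Volumes of $C_n$ and $E_n$ are measured in the entries above the diagonal. For $\mathrm{CH}(M_n)$ these are the coordinates $y_{ij}$, $i\le j$.

THEOREM 5.1. *As $n\to\infty$, $\operatorname{vol}C_n=e^{-o(n^2)}\operatorname{vol}E_n$. Consequently,*
$$\big(\operatorname{vol}\mathrm{CH}(M_n)\big)^{2/(n(n+1))}=(1+o(1))\,e^{1/4}\sqrt{2\pi/n}.$$

*Proof.* Fix $0<\delta\le1/2$ and a profile. Let $X$ now be a standard Gaussian $m\times n$ matrix with $m=\lceil(1+\delta)n\rceil$, and put $S=X^TX/m$. Proposition 3.4 gives $Z\in C_n$ with $Z\doteq a^2S$.

Let $X_0$ consist of the first $n+1$ rows of $X$. Put $S^0=X_0^TX_0/(n+1)$, and let $Q$ be the Gram matrix of the normalized columns of $X_0$. The Gram matrix of $n$ independent uniform unit vectors in $\mathbf R^k$, $k\ge n$, has density proportional to $\det^{(k-n-1)/2}$ on $E_n$ [15, Section 5.1]. Thus $Q$ is uniform on $E_n$. For $i\ne j$,
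$$\mathbb ES_{ij}^2=\frac1m,\qquad\mathbb E(S_{ij}-S_{ij}^0)^2=\frac1{n+1}-\frac1m\le\frac\delta n,\qquad\mathbb E(S_{ij}^0-Q_{ij})^2=o(1/n).$$
The last relation holds because the column lengths are independent of the directions and, divided by $\sqrt{n+1}$, tend to 1 in $L^2$. Both $\delta$ and $1-a$ can be arbitrarily small. By Markov's inequality, the distance from $Q$ to $C_n$ is therefore $o_P(\sqrt n)$.

In the space of symmetric matrices with zero diagonal, let $\mathcal B$ be the Euclidean unit ball and $\mathcal K$ the unit ball of the operator norm. We have shown that, for fixed $\varepsilon>0$ and large $n$,
$$\operatorname{vol}E_n\le2\operatorname{vol}(C_n+\varepsilon\sqrt n\,\mathcal B).\tag{20}$$

Next, $\mathrm{Id}+\frac12\mathcal K\subset C_n$. Indeed, let $A\in\frac12\mathcal K$. The operator norm is submultiplicative for entrywise products, so the matrix $A'$ with entries $\sin(\pi A_{ij}/2)$ has operator norm at most $\sinh(\pi/4)<1$. By the classical arcsine formula, the signs of a centred Gaussian vector with covariance $\mathrm{Id}+A'$ have second moment matrix $\mathrm{Id}+A$.

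The dual Sudakov inequality [12, Section 3.3] states that $\mathcal B$ can be covered by $\exp(O(w^2/s^2))$ translates of $s\mathcal K$, where $w$ is the mean operator norm of a standard Gaussian element of the space. Here $w=O(\sqrt n)$. So $\varepsilon\sqrt n\,\mathcal B$ is covered by $e^{O(\varepsilon n^2)}$ translates of $\sqrt\varepsilon\,\mathcal K$, and this set lies in $2\sqrt\varepsilon\,(C_n-\mathrm{Id})$. By (20) and convexity,
$$\operatorname{vol}C_n\le\operatorname{vol}E_n\le2e^{O(\varepsilon n^2)}(1+2\sqrt\varepsilon)^{\binom n2}\operatorname{vol}C_n.$$
Letting $\varepsilon\to0$ proves the first assertion.

Finally, by [10],
$$\operatorname{vol}E_n=\prod_{j=1}^{n-1}\Big(\int_{-1}^1(1-t^2)^{(j-1)/2}dt\Big)^j.$$
The $j$th integral is $\sqrt{2\pi/j}\,(1+O(1/j))$. Hence
$$\log\operatorname{vol}E_n=\frac{n^2}4\log\frac{2\pi}n+\frac{n^2}8+O(n\log n),$$
and the second assertion follows on identifying $\mathrm{CH}(M_n)$ with $C_{n+1}$. ∎

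## References

[1] D. Achlioptas and Y. Peres, *The threshold for random $k$-SAT is $2^k\log2-O(k)$*, J. Amer. Math. Soc. 17 (2004).

[2] S. Artstein-Avidan, O. Friedland, V. Milman and S. Sodin, *Polynomial bounds for large Bernoulli sections of $\ell_1^N$*, Israel J. Math. 156 (2006).

[3] B. Aubin, W. Perkins and L. Zdeborová, *Storage capacity in symmetric binary perceptrons*, J. Phys. A 52 (2019).

[4] D. Avis, L. Devroye and A. Deza, *On the volumes of the elliptope, metric polytope, and cut polytope*, arXiv:2604.16735 (2026).

[5] O. Barndorff-Nielsen, *Information and Exponential Families in Statistical Theory*, Wiley, Chichester 1978.

[6] M. Deza, M. Laurent and S. Poljak, *The cut cone III: On the role of triangle facets*, Graphs Combin. 8 (1992).

[7] A. El Alaoui and J. Gaitonde, *Bounds on the covariance matrix of the Sherrington–Kirkpatrick model*, Electron. Commun. Probab. 29 (2024).

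[8] E. Gardner, *The space of interactions in neural network models*, J. Phys. A 21 (1988).

[9] A. N. Isachenko, *On the structure of the quadratic Boolean problem polytope*, in: Combinatorics and Graph Theory, Banach Center Publ. 25, PWN, Warsaw 1989.

[10] H. Joe, *Generating random correlation matrices based on partial correlations*, J. Multivariate Anal. 97 (2006).

[11] J. Kahn, J. Komlós and E. Szemerédi, *On the probability that a random $\pm1$-matrix is singular*, J. Amer. Math. Soc. 8 (1995).

[12] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, Berlin 1991.

[13] A. E. Litvak, A. Pajor, M. Rudelson, N. Tomczak-Jaegermann and R. Vershynin, *Euclidean embeddings in spaces of finite volume ratio via random matrices*, J. Reine Angew. Math. 589 (2005).

[14] K. Luh, *Linear independence of random Boolean tensor powers at the dimension threshold*, arXiv:2609.23858 (2026).

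[15] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, New York 1982.

[16] A. M. Odlyzko, *On subspaces spanned by random selections of $\pm1$ vectors*, J. Combin. Theory Ser. A 47 (1988).

[17] J. A. Tropp, *Simplicial faces of the set of correlation matrices*, Discrete Comput. Geom. 60 (2018).

[18] R. Vershynin, *High-Dimensional Probability*, Cambridge Univ. Press, Cambridge 2018.

[19] G. M. Ziegler, *Lectures on 0/1-polytopes*, in: Polytopes – Combinatorics and Computation, DMV Sem. 29, Birkhäuser, Basel 2000.
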